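\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Rad}{\mathcal{R}_n}
\newcommand{\VDC}{\mathrm{VDC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Near-Optimal Rates for Maxout Surrogates\\ of Any Width and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex order between probability measures can be relaxed by testing it on input convex maxout networks. For normalized networks of depth $L$, width $m$ and maxout rank $k$, Domingo-Enrich, Schiff and Mroueh showed that the resulting surrogates can be estimated from $n$ samples at rate $O(Lm\sqrt{k/n})$. We determine, up to logarithms, how far this can be improved. The rate is $O(\sqrt{k/n}\,\log^6 n)$ at all depths, widths and dimensions simultaneously, and already at depth three no estimator learns a measure in the surrogate distance faster than $\sqrt{k\log k/n}$. The upper bound also covers ordinary networks with a bounded product of Frobenius norms and arbitrary Lipschitz activations, where it improves the depth-independent rate $\tilde O(n^{-1/4})$ of Golowich, Rakhlin and Shamir to $\tilde O(n^{-1/2})$. We construct an example showing that their peeling method cannot give the maxout bound: the relaxed class that it controls has complexity exponential in the depth, even for $k=2$. Finally, the normalized surrogates approximate the exact dominance criterion only if $k$ is exponential in the dimension, whatever the architecture.
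\end{abstract}

\section{Introduction}

Implicit generative models are trained against a critic, and the complexity of the class of critics decides how many samples are needed. Classes such as all Lipschitz functions are cursed by dimension, while neural critics of a fixed size have parametric rates \citep{arora}. \citet{dsm} carried this principle over to the convex order. They measured violations of the order by the \emph{Variational Dominance Criterion} (VDC), symmetrized it into the \emph{Choquet-Toland} (CT) distance, and replaced the convex test functions in both by \emph{input convex maxout networks} (ICMNs) with normalized weights.

Their guarantees rest on a Rademacher complexity bound of order $Lm\sqrt{k/n}$ for maxout networks of depth $L$, width $m$ and rank $k$. The bound comes from counting parameters, so it is informative only when there are more samples than weights. Yet the networks are $1$-Lipschitz at every size. We ask which of the three factors $L$, $m$ and $\sqrt k$ are really there. Up to logarithms, only $\sqrt k$ is.

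Previous width-free bounds with the right dependence on $k$ concern a single maxout layer, where the rate is $\tilde O(\sqrt{k/n})$ \citep{foster,attias}. Applying such a bound, or the vector contraction inequality of \citet{maurer}, once per layer multiplies the losses. More is known for coordinatewise activations and a bounded product of Frobenius norms. For ReLU networks, \citet{neyshabur} proved the rate $2^L/\sqrt n$ by peeling off one layer at a time. \citet{grs} improved it to $\sqrt{L/n}$, and obtained a depth-independent bound at the slower rate $\tilde O(n^{-1/4})$. \citet{sellke} removed the factor $\sqrt L$ when the spectral norms are sufficiently smaller than the Frobenius norms. For non-homogeneous Lipschitz activations, \citet{vardi} treated one hidden layer, and the bound of \citet{magen} for deep networks loses a logarithmic factor per layer. To our knowledge, a rate $\tilde O(n^{-1/2})$ that is uniform in both depth and width was not known under the Frobenius constraint alone, even for the ReLU.

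In Section~\ref{sec:defs} we recall the surrogates and define a class of networks that contains the models above. In Section~\ref{sec:rad} we bound its Rademacher complexity, removing first the width and then the depth. Section~\ref{sec:rates} gives upper and lower bounds for the surrogates, and a pair of measures on which all of them miss a violation of the convex order. In Section~\ref{sec:tree} we show that the complexity becomes exponential in the depth if the units of a layer need not share their input. Proofs are in the appendices.

\section{Maxout networks and the surrogate VDC}\label{sec:defs}

Let $\mathcal B$ be the closed Euclidean unit ball of $\R^d$. The letters $c,C$ denote positive universal constants that may change from line to line. Given $n\ge2$ points $x_1,\dots,x_n\in\mathcal B$, we identify a function with its vector of values. The Rademacher complexity of a class $\mathcal F$ is $\Rad(\mathcal F)=\E\sup_{f\in\mathcal F}\frac1n\sum_i\epsilon_if(x_i)$, where the $\epsilon_i$ are independent uniform signs. We write $N_\infty(\eps;\mathcal F)$ for the least number of $\ell_\infty$ balls of radius $\eps$ in $\R^n$ that cover $\mathcal F$.

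\begin{definition}[Normalized maxout networks, \citealp{dsm}]\label{def:maxout}
For $L\ge2$ and widths $\mathcal M=(m_1,\dots,m_L)$ with $m_1=d$, the class $F_{L,\mathcal M,k}(1)$ consists of the functions $f(x)=\langle v,x^{(L)}\rangle$, where $x^{(1)}=x$,
\[
x^{(\ell+1)}_a=\frac1{\sqrt{m_{\ell+1}}}\max_{j\in[k]}\big\langle w^{(\ell)}_{a,j},(x^{(\ell)},1)\big\rangle,\qquad a\in[m_{\ell+1}],
\]
and $v$ and all the $w^{(\ell)}_{a,j}$ have Euclidean norm at most $1$. The class $F_{L,\mathcal M,k,+}(1)$ of ICMNs also requires $v$, and the non-bias entries of $w^{(\ell)}_{a,j}$ for $\ell\ge2$, to be non-negative.
\end{definition}

\paragraph{Comparing measures}
For a class $\mathcal F$ and probability measures $\mu,\nu$ on $\mathcal B$, let
\[
\VDC_{\mathcal F}(\mu\|\nu)=\sup_{f\in\mathcal F}\int f\,d(\nu-\mu),\qquad
d_{\mathrm{CT},\mathcal F}(\mu,\nu)=\VDC_{\mathcal F}(\mu\|\nu)+\VDC_{\mathcal F}(\nu\|\mu).
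\]
The exact criterion uses the class $\mathcal A$ of $1$-Lipschitz convex functions, and it vanishes precisely when $\mu$ dominates $\nu$ in the convex order. The surrogates use $\mathcal F=F_{L,\mathcal M,k,+}(1)$. Adding constants to the test functions changes neither quantity, so we may replace $f$ by $f-f(0)$.

\paragraph{A larger class of networks}
Our upper bound needs neither convexity nor bounded biases. It also allows each unit its own activation and its own share of the norm.

\begin{definition}[Units, layers and networks]\label{def:net}
A \emph{gate} is a function $\tau(s)=\sigma(\max_{j\in[k]}(s_j+b_j))$ on $\R^k$, where $\max_jb_j=0$ and $\sigma:\R\to\R$ is $1$-Lipschitz with $\sigma(0)=0$. A \emph{unit} is a function $h(y)=\tau(\langle w_1,y\rangle,\dots,\langle w_k,y\rangle)$ with $\|w_j\|\le1$ for all $j$. A \emph{layer} is a map
\[
\Phi(y)=\big(\sqrt{p_a}\,h_a(y)\big)_{a\in[m]},
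\]
where $m$ is arbitrary, the $h_a$ are units, and the numbers $p_a>0$ sum to $1$. The class $\cN_{r,k}$ consists of the functions $h\circ\Phi_r\circ\dots\circ\Phi_1$ on $\mathcal B$, where $h$ is a unit and the $\Phi_\ell$ are layers. We set $\cN_k=\bigcup_r\cN_{r,k}$.
\end{definition}

Gates are $1$-Lipschitz for the $\ell_\infty$ norm. Hence units and layers are $1$-Lipschitz for the Euclidean norm and vanish at $0$, and on $\mathcal B$ the inputs and outputs of all gates lie in $[-1,1]$. An output unit can be viewed as a layer of width one followed by the identity, so $\cN_{r,k}\subseteq\cN_{r+1,k}$.

\begin{remark}\label{rem:center}
Suppose that $f$ is built as in Definition~\ref{def:net}, but without the conditions $\max_jb_j=0$ and $\sigma(0)=0$. Then $f-f(0)\in\cN_k$. To see this, subtract from each unit its value at $x=0$, compensate in the biases of the next layer, and move $\max_jb_j$ into $\sigma$. In particular, $f-f(0)\in\cN_k$ for every $f\in F_{L,\mathcal M,k}(1)$.
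\end{remark}

\section{Rademacher complexity at any width and depth}\label{sec:rad}

\begin{theorem}\label{thm:main}
For all $d,k\ge1$, $n\ge2$ and $x_1,\dots,x_n\in\mathcal B$,
\[
\Rad(\cN_k)\le C\sqrt{\frac kn}\,\log^6n .
\]
\end{theorem}

The supremum in $\Rad(\cN_k)$ runs over all architectures at once. The case $k=1$ gives the following.

\begin{corollary}\label{cor:frob}
Let $\mathcal F$ consist of the functions $f-f(0)$, where
\[
f(x)=\big\langle v,\sigma_r(W_r\cdots\sigma_1(W_1x+b_1)\cdots+b_r)\big\rangle,\qquad \|v\|\prod_{\ell=1}^r\|W_\ell\|_F\le M,
\]
the depth, widths and biases are arbitrary, and the $\sigma_\ell$ are arbitrary $1$-Lipschitz functions applied coordinatewise. Then $\Rad(\mathcal F)\le CM\log^6(n)/\sqrt n$.
\end{corollary}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:rad} from the two propositions below.

\subsection{Removing the width}

\begin{proposition}\label{prop:width}
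For $r\ge1$ and $0<\eps\le1$,
\[
\log N_\infty(\eps;\cN_{r,k})\le\frac{Ckr^3}{\eps^2}\log^5\Big(\frac{nkr}\eps\Big).
\]
\end{proposition}

Describing one unit to accuracy $\delta$ takes about $k/\delta^2$ bits. To describe a layer to accuracy $\eta$, we sample about $\delta^2/\eta^2$ of its units at each dyadic accuracy $\delta\ge\eta$. This multiscale form of Maurey's sampling argument is familiar from the entropy of convex hulls \citep{carl}, and \citet{barron} used sampling to cover deep ReLU networks. The new point is that a single sample serves almost all the units of the next layer. We measure the resulting errors in the original network, where they are never amplified. The costs of the layers then add instead of multiplying.

\subsection{Removing the depth}

\begin{proposition}\label{prop:flat}
Let $M\ge2$ be an integer, let $\Phi$ be a composition of $6M^2$ layers, and let $Y$ be a finite set of diameter $D$ in its domain. Then $\Phi(Y)$ is a union of $M$ sets of diameter at most $2D/M$.
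\end{proposition}

Iterating, for every fixed $\gamma>0$ the image of a sample after $O_\gamma(\log(1/\eps))$ layers can be covered by $O_\gamma(\eps^{-1-\gamma})$ balls of radius $\eps$. The reason is that a unit maps any three points to a line. A layer must therefore shorten the perimeter of every triangle that is not already flat. The rest of the network, however deep, is a Lipschitz function on an almost one-dimensional set, and can be stored as a table.

The idea of replacing the top of a network by a Lipschitz function is due to \citet{grs}. They find one layer among the first $r$ that is within about $r^{-1/2}$ of rank one, and this polynomial error causes their rate $n^{-1/4}$. Proposition~\ref{prop:flat} reaches a scale that is exponentially small in $r$. It also applies to maxout layers, which may preserve length in many directions.

\section{Statistical rates for the surrogate VDC and CT distance}\label{sec:rates}

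Let $\mu_n,\nu_n$ be the empirical measures of $n$ independent samples from $\mu,\nu$. The next result removes $L$ and $m$ from Theorems~3 and~6 of \citet{dsm}.

\begin{theorem}\label{thm:upper}
Let $\mathcal F$ be the union of the classes $F_{L,\mathcal M,k}(1)$ over all $L$ and $\mathcal M$, or any non-empty subset of it. For all probability measures $\mu,\nu$ on $\mathcal B$,
\[
\E\, d_{\mathrm{CT},\mathcal F}(\mu,\mu_n)\le C\sqrt{k/n}\,\log^6n .
\]
Moreover, with probability at least $1-\delta$, simultaneously for all such $\mathcal F$,
\[
\big|\VDC_{\mathcal F}(\mu\|\nu)-\VDC_{\mathcal F}(\mu_n\|\nu_n)\big|\le C\sqrt{k/n}\,\log^6n+\sqrt{8\log(2/\delta)/n}.
\]
\end{theorem}

In particular, the architecture may be chosen after seeing the data. The factor $\sqrt k$ cannot be improved, and some logarithmic factor must stay.

\begin{theorem}\label{thm:lower}
For all $k\ge2$ and $L\ge3$ there are widths $\mathcal M$, all at most $2k$, such that $\mathcal F=F_{L,\mathcal M,k,+}(1)$ satisfies, for every $n$,
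\[
\inf_{\hat\mu}\sup_\mu\E\,d_{\mathrm{CT},\mathcal F}(\mu,\hat\mu)\ge c\min\Big\{1,\sqrt{\frac{k\log k}n}\Big\}.
\]
The infimum is over all estimators based on $n$ samples from $\mu$. The same lower bound holds for $\sup_\mu\E\,\VDC_{\mathcal F}(\mu_n\|\mu_n')$, where $\mu_n'$ is an independent copy of $\mu_n$.
\end{theorem}

In the proof, given in Appendix~\ref{app:rates}, the first maxout layer writes about $\log k$ labels into one codeword and the second looks them up. \citet{magen} use a related lookup construction for Lipschitz functions of linear predictors.

\paragraph{From the surrogate back to the convex order}
\citet[Section~5.1]{dsm} note that approximation bounds for their class are available only for $L=2$, where they require $k$ exponential in $d$. Theorem~\ref{thm:upper} implies that no depth or width avoids this.

\begin{corollary}\label{cor:blind}
For $d\ge32$ there are finitely supported probability measures $\mu,\nu$ on $\mathcal B$, depending on $d$ and $k$, such that
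\[
\VDC_{\mathcal A}(\mu\|\nu)\ge\tfrac14\qquad\text{and}\qquad
\sup_{L,\mathcal M}d_{\mathrm{CT},F_{L,\mathcal M,k}(1)}(\mu,\nu)\le C\sqrt k\,e^{-d/40}.
\]
\end{corollary}

Depth lower bounds for convex networks with unrestricted weights are proved by \citet{bakaev1} and \citet{bakaev2}. The obstruction in Corollary~\ref{cor:blind} is different: it comes from the normalization and persists at every depth.

\section{Unshared layers and exponential complexity}\label{sec:tree}

A peeling proof uses only that each unit of a layer belongs to the class built so far. It forgets that all these units read the same previous layer, so it really bounds a larger class. For ICMNs without biases, that class is $\cG_{r,k}$, defined by
\begin{align*}
\cG_{1,k}&=\Big\{x\mapsto\max_{j\in[k]}\langle w_j,x\rangle\;:\;\|w_j\|\le1\Big\},\\
\cG_{r+1,k}&=\Big\{\max_{j\in[k]}\frac1{\sqrt m}\sum_{a=1}^mw_{j,a}h_a\;:\;m\ge1,\ h_a\in\cG_{r,k},\ w_j\in[0,\infty)^m,\ \|w_j\|\le1\Big\}.
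\end{align*}
These functions are still convex and $1$-Lipschitz, and vanish at $0$. If the maxout units are replaced by ReLUs, the proof of \citet[Theorem~1]{grs} applies unchanged and gives $O(\sqrt{r/n})$. For maxout units this fails.

\begin{theorem}\label{thm:tree}
For all $k\ge2$ and $r\ge1$ there are a dimension $d$ and a sample in $\mathcal B$ of size $n\le64k\,8^r$ such that
\[
\Rad(\cG_{r,k})\ge\frac1{16}\,2^{\lfloor(r-1)/1024\rfloor}\sqrt{\frac kn}.
\]
If $k\ge256$, there are also a dimension and a sample of size $n\le k^{4r}$ such that
\[
\Rad(\cG_{r,k})\ge\frac1{16}\Big(\frac{\lfloor\log_2k\rfloor}{256}\Big)^{(r-1)/2}\sqrt{\frac kn}.
\]
\end{theorem}

We have not optimized the constants. For $k=2$ and depth of order $\log n$, the complexity is at least $cn^{-1/2+c}$ for infinitely many $n$. Thus an argument that also applies to $\cG_{r,k}$ can prove neither Theorem~\ref{thm:main} nor Proposition~\ref{prop:width}.

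It is known that a $k$-fold union can have $k\log k$ times the VC dimension of the base class \citep{eisenstat}. The construction in Appendix~\ref{app:tree} collects this factor $\log k$ again at every layer. It covers a dense set by a union of sparse sets, and writes each sparse set as an average of dense sets on a smaller domain, as in a Bloom filter \citep{bloom}.

\section{Conclusion}

Up to logarithms, the worst-case statistical cost of the normalized maxout surrogates is set by the rank $k$ alone. Width and depth are almost free, and for the same reason they cannot bring the surrogates close to the exact VDC. We have not closed the gap between the factors $\sqrt{\log k}$ and $\log^6n$, and we do not know whether $\sqrt n\,\Rad(\cN_k)$ is bounded for fixed $k$. For the scalar value of the surrogate VDC, our lower bound covers only the plug-in estimator.

\appendix

\section{Proofs of Section~\ref{sec:rad}}\label{app:rad}

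A \emph{sketch} is a list $\psi=(\psi_1,\dots,\psi_n)$ of vectors in the unit ball of some Euclidean space. Let $[g]$ denote the coordinatewise clipping of $g\in\R^n$ to $[-1,1]$, and define
\begin{align*}
\Lin(\psi)&=\big\{(\langle v,\psi_i\rangle)_{i\in[n]}:\|v\|\le5\big\},\\
U(\psi)&=\big\{\tau([g_1],\dots,[g_k]):\tau\text{ a gate},\ g_1,\dots,g_k\in\Lin(\psi)\big\}.
\end{align*}
Here $\tau$ is applied at each index $i$ separately. Note that $0\in U(\psi)\subseteq[-1,1]^n$.

\begin{lemma}\label{lem:unit}
For every sketch $\psi$ and $0<\delta\le1$, $\log N_\infty(\delta;U(\psi))\le Ck\delta^{-2}\log n$.
\end{lemma}

\begin{proof}
We cover $\Lin(\psi)$ by the perceptron argument \citep{zhang}. Given $v$ with $\|v\|\le5$, start from $v'=0$. While some $i$ has $|\langle v-v',\psi_i\rangle|>\delta$, add $\pm\delta\psi_i$ to $v'$, using the sign of this inner product. Each step decreases $\|v-v'\|^2$ by at least $\delta^2$. So there are at most $25/\delta^2$ steps, and $N_\infty(\delta;\Lin(\psi))\le(2n+1)^{25/\delta^2}$.

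On $[-1,1]^k$, a gate does not change if each $b_j<-2$ is raised to $-2$, and the argument of $\sigma$ lies in $[-1,1]$. Round the $b_j\in[-2,0]$ to a grid of mesh $\delta/2$. The $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$ have a uniform $\delta/2$-cover of size $e^{C/\delta}$. Hence the gates have a uniform $\delta$-cover of size $e^{Ck/\delta}$ on $[-1,1]^k$.

Gates and clipping are $1$-Lipschitz for $\ell_\infty$. Combining the covers at radius $\delta/2$ proves the lemma.
\end{proof}

\begin{lemma}[Sketching one layer]\label{lem:layer}
Let $S\ge1$ be an integer, $\eta=2^{-S}$ and $\Lambda=\lceil4\log(3nkS/\eta^2)\rceil$. To each sketch $\psi$ one can associate a set $\Ch(\psi)$ of sketches with
\[
\log|\Ch(\psi)|\le CkS\Lambda\eta^{-2}\log n
\]
and the following property. For any $u_1,\dots,u_m\in U(\psi)$ and any positive probability vector $p$, there is a random $\psi'\in\Ch(\psi)$ such that, for each fixed $w\in\R^m$ with $\|w\|\le1$, with probability at least $1-\eta^2/k$,
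\[
\min_{g\in\Lin(\psi')}\Big\|g-\sum_aw_a\sqrt{p_a}\,u_a\Big\|_\infty\le(6S+1)\eta .
\]
\end{lemma}

\begin{proof}
\emph{The family of sketches.} Let $\mathcal C_0=\{0\}$, which is a $1$-cover of $U(\psi)$. For $s\in[S]$, fix a $2^{-s}$-cover $\mathcal C_s$ of $U(\psi)$ as in Lemma~\ref{lem:unit}. Let $\mathcal D_s$ be the set of vectors in $\mathcal C_s-\mathcal C_{s-1}$ with $\ell_\infty$ norm at most $3\cdot2^{-s}$. Put $T_s=2^{S-s}$ and $t_s=\Lambda T_s^2$.

Any choice of vectors $\Delta_{s,q}\in\mathcal D_s$, for $s\in[S]$ and $q\in[t_s]$, defines
\begin{equation}\label{eq:sketch}
\psi'_i=\Big(\frac{2^{s/2}}{3\sqrt{t_s}}\,\Delta_{s,q}(i)\Big)_{s,q},\qquad i\in[n].
\end{equation}
This is a sketch, because $\|\psi'_i\|^2\le\sum_s2^{-s}\le1$. Let $\Ch(\psi)$ be the set of these sketches. Then
\[
\log|\Ch(\psi)|\le\sum_{s=1}^St_s\log|\mathcal D_s|\le\sum_{s=1}^S\Lambda4^{S-s}\cdot Ck4^s\log n=CkS\Lambda\eta^{-2}\log n .
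\]

\emph{The random sketch.} Take for each $u_a$ a nearest point in each $\mathcal C_s$. Consecutive differences give vectors $\Delta_s^a\in\mathcal D_s$ with $\|u_a-\sum_s\Delta_s^a\|_\infty\le\eta$. Draw independent indices $a(s,q)$ from $p$, and use $\Delta_{s,q}=\Delta_s^{a(s,q)}$ in \eqref{eq:sketch}. This choice does not involve $w$.

\emph{The approximation.} Fix $w$ and put $\omega_a=w_a/\sqrt{p_a}$. Writing $\E_a$ for the mean under $p$, we have $\E_a\omega_a^2\le1$, and the target vector is $\E_a[\omega_au_a]$. Let $\omega_{a,s}=\omega_a\one\{|\omega_a|\le T_s\}$ and
\[
g=\sum_{s=1}^Sg_s,\qquad g_s=\frac1{t_s}\sum_{q=1}^{t_s}\omega_{a(s,q),s}\,\Delta_s^{a(s,q)} .
\]
We use Bernstein's inequality: the mean of $t$ independent copies of a centered variable, bounded in absolute value by $b$ and with variance at most $V$, exceeds $z>0$ with probability at most $\exp(-tz^2/(2V+2bz/3))$.

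Fix $s$ and $i$. The variable $\omega_{a,s}\Delta_s^a(i)/(3\cdot2^{-s})$ is bounded by $T_s$ and has second moment at most $1$. Taking $b=2T_s$, $V=1$ and $z=1/T_s$ gives
\[
\big|g_s(i)-\E_a[\omega_{a,s}\Delta_s^a(i)]\big|\le3\cdot2^{-s}/T_s=3\eta,
\]
except with probability $2e^{-3\Lambda/10}$. Next, $\omega_{a,s}^2$ lies in $[0,T_s^2]$ and has mean at most $1$. Taking $b=V=T_s^2$ and $z=1$ gives $t_s^{-1}\sum_q\omega_{a(s,q),s}^2\le2$, except with probability $e^{-3\Lambda/8}$. All these inequalities hold together except with probability $S(2n+1)e^{-3\Lambda/10}\le\eta^2/k$. Suppose that they hold.

Since $\E_a|\omega_a-\omega_{a,s}|\le1/T_s$, the truncation changes $\E_a[\omega_a\Delta_s^a]$ by at most $3\eta$ in $\ell_\infty$. Since $\E_a|\omega_a|\le1$, replacing $u_a$ by $\sum_s\Delta_s^a$ changes the target by at most $\eta$. Thus $\|g-\E_a[\omega_au_a]\|_\infty\le(6S+1)\eta$.

Finally, $g(i)=\langle v,\psi_i'\rangle$ for $v_{s,q}=3\cdot2^{-s/2}\,t_s^{-1/2}\,\omega_{a(s,q),s}$. As $\|v\|^2\le18\sum_s2^{-s}<25$, we have $g\in\Lin(\psi')$.
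\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:width}}]
Let $S$ be the least positive integer with $9rS2^{-S}\le\eps$, and take $\eta$ and $\Lambda$ as in Lemma~\ref{lem:layer}. Then $S\le C\log(2r/\eps)$, $\eta^{-1}\le18rS/\eps$ and $\Lambda\le C\log(nkr/\eps)$. Let $\Psi_1$ consist of the single sketch $(x_1,\dots,x_n)$, and let $\Psi_{\ell+1}=\bigcup_{\psi\in\Psi_\ell}\Ch(\psi)$. These sets do not depend on any network.

Fix $f\in\cN_{r,k}$, and regard its output unit as layer $r+1$, of width one. Let $p^\ell$ be the probability vector of layer $\ell$, and let $h^\ell_a\in\R^n$ list the values of its $a$-th unit on the sample. We claim that for each $\ell\le r+1$ there are $\psi\in\Psi_\ell$ and vectors $u_a\in U(\psi)$ such that
\begin{equation}\label{eq:induction}
e_\ell:=\Big(\sum_ap^\ell_a\|h^\ell_a-u_a\|_\infty^2\Big)^{1/2}\le(\ell-1)(6S+2)\eta .
\end{equation}
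For $\ell=1$ take $u_a=h_a^1$. Assume \eqref{eq:induction} for $\ell$, and apply Lemma~\ref{lem:layer} to the $u_a$ and $p^\ell$. Call a unit of layer $\ell+1$ \emph{good} if the conclusion of the lemma holds for all its $k$ weight vectors, and \emph{bad} otherwise. Each unit is bad with probability at most $\eta^2$. So we can fix an outcome $\psi'\in\Psi_{\ell+1}$ for which the bad units have total $p^{\ell+1}$-mass at most $\eta^2$.

Consider a good unit with gate $\tau$ and weights $w_1,\dots,w_k$. The $j$-th input of its gate is $\sum_aw_{j,a}\sqrt{p_a^\ell}\,h_a^\ell\in[-1,1]^n$. By Cauchy--Schwarz, this is within $e_\ell$ of $\sum_aw_{j,a}\sqrt{p_a^\ell}\,u_a$ in $\ell_\infty$. It is therefore within $e_\ell+(6S+1)\eta$ of some $g_j\in\Lin(\psi')$, and also of $[g_j]$. Hence $\tau([g_1],\dots,[g_k])\in U(\psi')$ approximates the unit to that accuracy.

We approximate each bad unit by $0$, with error at most $1$. Minkowski's inequality gives $e_{\ell+1}\le e_\ell+(6S+1)\eta+\eta$, which proves the claim.

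For $\ell=r+1$, the claim puts $f$ within $r(6S+2)\eta$ of $U(\psi)$ for some $\psi\in\Psi_{r+1}$. Cover each of these sets at radius $\eta$ by Lemma~\ref{lem:unit}. The total error is at most $9rS\eta\le\eps$, so
\[
\log N_\infty(\eps;\cN_{r,k})\le CrkS\Lambda\eta^{-2}\log n\le Ckr^3S^3\Lambda\,\eps^{-2}\log n .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:flat}}]
Let $Y_\ell$ be the image of $Y$ after $\ell$ layers, and let $D_\ell\le D$ be its diameter. Let $P_\ell$ be the largest perimeter of a triple of points of $Y_\ell$, with repetitions allowed. Then $2D_\ell\le P_\ell\le3D_\ell$. We first show that
\begin{equation}\label{eq:perimeter}
P_{\ell+1}\le\tfrac12P_\ell+D_\ell .
\end{equation}
Let $\Phi_{\ell+1}$ have units $h_a$ and probability vector $p$, and write $\E_a$ for the mean under $p$. As each $h_a$ is $1$-Lipschitz,
\[
\|\Phi_{\ell+1}(y)-\Phi_{\ell+1}(y')\|^2=\E_a|h_a(y)-h_a(y')|^2\le\|y-y'\|\,\E_a|h_a(y)-h_a(y')| .
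\]
The inequality between geometric and arithmetic means gives
\[
\|\Phi_{\ell+1}(y)-\Phi_{\ell+1}(y')\|\le\tfrac12\|y-y'\|+\tfrac12\E_a|h_a(y)-h_a(y')| .
\]
Sum this over the three pairs of a triple in $Y_\ell$. The pairwise distances of three real numbers add up to twice the largest of them. For each $h_a$ this sum is thus at most $2D_\ell$, and \eqref{eq:perimeter} follows.

Put $X_\ell=P_\ell-2D_\ell\ge0$. By \eqref{eq:perimeter}, $X_\ell\le2(P_\ell-P_{\ell+1})$, so $\sum_{\ell=0}^{6M^2-1}X_\ell\le2P_0\le6D$. Fix $\ell<6M^2$ with $X_\ell\le D/M^2$. The remaining layers are $1$-Lipschitz, so it suffices to split $Y_\ell$. We may assume $D_\ell>0$.

Take $y_0,y_1\in Y_\ell$ at distance $D_\ell$. Every $y\in Y_\ell$ is within $D_\ell$ of both, so its projection onto the line through them lies in the segment $[y_0,y_1]$. If $\beta$ is the distance from $y$ to this line, then
\[
\sqrt{D_\ell^2+4\beta^2}\le\|y-y_0\|+\|y-y_1\|\le D_\ell+X_\ell .
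\]
Hence $4\beta^2\le2D_\ell X_\ell+X_\ell^2\le3D^2/M^2$. Cut the segment into $M$ equal parts, and group the points by their projections. Two points of one group are at squared distance at most $D^2/M^2+3D^2/M^2=(2D/M)^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Since $\Rad(\cN_k)\le1$, we may assume $k\le n$. Let $\eps=2^{-j}$ with $j\ge1$ an integer, and put $r_0=96(j+1)$ and $r_1=97(j+1)$. Fix $f\in\cN_k$ and represent it with at least $r_1$ layers. Let $d_\ell(i,i')$ be the distance between the images of $x_i$ and $x_{i'}$ after $\ell$ layers. It is non-increasing in $\ell$, and $|f(x_i)-f(x_{i'})|\le d_\ell(i,i')\le2$.

\emph{Step 1: the sample falls into few groups.} Apply Proposition~\ref{prop:flat} with $M=4$ to the first $96$ layers, then to each resulting set and the next $96$ layers, and so on. After $j+1$ rounds, $[n]$ is partitioned into at most $4^{j+1}=4/\eps^2$ groups, within each of which $d_{r_0}\le\eps$.

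\emph{Step 2: a few units determine $f$.} Consider a pair with $d_{r_1}(i,i')>\eps$. Since $r_1-r_0=j+1$, some $\ell\in(r_0,r_1]$ satisfies $d_\ell(i,i')>\frac12d_{\ell-1}(i,i')$. Draw a unit of layer $\ell$ from the probability vector of that layer. Let $Z$ be the absolute difference of its values at $x_i$ and $x_{i'}$, divided by $d_{\ell-1}(i,i')$. Then $0\le Z\le1$ and $\E Z^2>\frac14$, so $\mathbb P(Z\ge\frac13)\ge\frac14-\frac19>\frac18$.

Now draw $\lceil16\log n\rceil$ independent units from each layer $\ell\in(r_0,r_1]$. For the pair above, the probability that no drawn unit separates it by $\frac13d_{r_1}(i,i')$ is at most $n^{-2}$. By a union bound over the pairs, there is a list $z=(z_1,\dots,z_Q)$ of $Q=(j+1)\lceil16\log n\rceil$ units, viewed as functions of $x$, such that
\begin{equation}\label{eq:determine}
|f(x_i)-f(x_{i'})|\le\eps+3\|z(x_i)-z(x_{i'})\|_\infty\qquad\text{for all }i,i' .
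\end{equation}
Each $z_q$ belongs to $\cN_{r_1,k}$. Also $\|z(x_i)-z(x_{i'})\|_\infty\le d_{r_0}(i,i')$.

\emph{Step 3: encoding $f$.} Fix in advance a smallest $\eps$-cover of $\cN_{r_1,k}$, and replace each $z_q$ by an element of it within distance $\eps$. This gives vectors $\tilde z(i)\in\R^Q$ with $\|\tilde z(i)-z(x_i)\|_\infty\le\eps$. Using a fixed rule that depends only on $\tilde z$, choose a maximal set $I\subseteq[n]$ whose vectors $\tilde z(i)$ are at pairwise $\ell_\infty$ distance greater than $3\eps$. Choose in the same way a map $\pi:[n]\to I$ with $\|\tilde z(i)-\tilde z(\pi(i))\|_\infty\le3\eps$.

The set $I$ contains at most one index from each group of Step~1, so $|I|\le4/\eps^2$. Moreover $\|z(x_i)-z(x_{\pi(i)})\|_\infty\le5\eps$, so \eqref{eq:determine} gives $|f(x_i)-f(x_{\pi(i)})|\le16\eps$. Thus $f$ is determined to accuracy $17\eps$ by $\tilde z$ and by its values on $I$, rounded to multiples of $\eps$. We conclude that
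\[
\log N_\infty(17\eps;\cN_k)\le Q\log N_\infty(\eps;\cN_{r_1,k})+\frac4{\eps^2}\log\Big(\frac2\eps+1\Big).
\]

\emph{Step 4: chaining.} Given $\delta\in[n^{-1/2},1]$, choose $j$ with $17\eps\le\delta<34\eps$. Then $r_1\le C\log n$ and $Q\le C\log^2n$, and Proposition~\ref{prop:width} yields
\[
\log N_\infty(\delta;\cN_k)\le Ck\,\delta^{-2}\log^{10}n .
\]
Dudley's entropy bound \citep[see][Lemma~A.5]{bartlett} states that a class $\mathcal F\ni0$ with values in $[-1,1]$ satisfies, for $0<\alpha<1$,
\[
\Rad(\mathcal F)\le C\alpha+\frac C{\sqrt n}\int_\alpha^1\sqrt{\log N_\infty(\delta;\mathcal F)}\,d\delta .
\]
Taking $\alpha=n^{-1/2}$ finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:frob}}]
We may assume that no $W_\ell$ is zero. If $\sigma$ is $1$-Lipschitz, then so is $s\mapsto\sigma(\lambda s+b)/\lambda$ for every $\lambda>0$. Dividing the output of layer $\ell$ by $\prod_{\ell'\le\ell}\|W_{\ell'}\|_F$ therefore represents $f/M$ as a network with $\|W_\ell\|_F=1$ for all $\ell$ and $\|v\|\le1$.

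A zero row produces a constant coordinate, which we delete and absorb into the next bias or the additive constant. For a non-zero row $w_a$, put $p_a=\|w_a\|^2$. Its coordinate equals $\sqrt{p_a}\,\tilde\sigma_a(\langle w_a/\|w_a\|,y\rangle)$ for a $1$-Lipschitz function $\tilde\sigma_a$. By Remark~\ref{rem:center}, $(f-f(0))/M\in\cN_1$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Proofs of Section~\ref{sec:rates}}\label{app:rates}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Let $\Delta(\mu)=\sup_{f\in\cN_k}|\int f\,d(\mu_n-\mu)|$. By Remark~\ref{rem:center}, $d_{\mathrm{CT},\mathcal F}(\mu,\mu_n)\le2\Delta(\mu)$, and the error in the VDC is at most $\Delta(\mu)+\Delta(\nu)$.

The class $\cN_k$ is closed under $f\mapsto-f$. Symmetrization and Theorem~\ref{thm:main} therefore give $\E\Delta(\mu)\le C\sqrt{k/n}\log^6n$. Changing one sample changes $\Delta(\mu)$ by at most $2/n$. By McDiarmid's inequality, $\Delta(\mu)\le\E\Delta(\mu)+\sqrt{2\log(2/\delta)/n}$ with probability at least $1-\delta/2$. The same holds for $\nu$.
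\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $t=\max\{1,\lfloor\frac12\log_2k\rfloor\}$, so that $t\ge c\log k$ and $t2^{t-1}+1\le k$. Take $\mathcal M=(k+t,2^{t+1},1,\dots,1)$, and let $X$ be the set of $N=kt$ points
\[
x_{\alpha,\beta}=(e_\alpha,e_\beta)/\sqrt2\in\R^k\times\R^t,\qquad\alpha\in[k],\ \beta\in[t].
\]
We claim that for any $y_1,\dots,y_k\in\{0,1\}^t$, some $f\in\mathcal F$ satisfies $f(x_{\alpha,\beta})=\frac38+\frac18y_\alpha(\beta)$ on $X$.

For $y\in\{0,1\}^t$, let $A_y=\{\xi\in\{0,1\}^t:\langle\xi,y\rangle\text{ is odd}\}$. If $y\ne0$, then $|A_y|=2^{t-1}$, and $|A_y\cap A_{y'}|\le2^{t-2}$ for all $y'\neq y$. For each $\xi$, the first maxout layer has two units, whose values at $x_{\alpha,\beta}$ before scaling by $m_2^{-1/2}$ are
\[
2^{-1/2}\,\one\{\xi\in A_{y_\alpha}\}\qquad\text{and}\qquad2^{-1/2}\,\one\{\xi\in A_{e_\beta}\}.
\]
Each is either zero or a maximum of at most $k$ input coordinates.

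The single unit of the next layer has one piece for each pair $(y,\beta')$ with $y(\beta')=1$. This piece has zero bias and the non-negative unit weight vector $2^{-t/2}(\one_{A_y},\one_{A_{e_{\beta'}}})$. Its value at $x_{\alpha,\beta}$ is
\[
2^{-t-1}\big(|A_y\cap A_{y_\alpha}|+|A_{e_{\beta'}}\cap A_{e_\beta}|\big),
\]
which equals $\frac12$ if $(y,\beta')=(y_\alpha,\beta)$ and is at most $\frac38$ otherwise. Add the constant piece $\frac38$, repeat pieces to reach $k$, and let all later layers be the identity. This proves the claim.

It follows that measures on $X$ satisfy $\VDC_{\mathcal F}(\mu\|\nu)\ge\frac18\mathrm{TV}(\mu,\nu)$, where $\mathrm{TV}$ is the total variation distance. The minimax risk in total variation for distributions on $N\ge2$ points is at least $c\min\{1,\sqrt{N/n}\}$. This standard bound is Assouad's lemma \citep[Theorem~2.12]{tsybakov}, applied to $J=\lfloor N/2\rfloor$ pairs of points with masses $(1\pm\gamma)/(2J)$, where $\gamma=c\min\{1,\sqrt{J/n}\}$.

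An arbitrary estimator can be replaced by a measure on $X$ nearest to it in the pseudo-distance $d_{\mathrm{CT},\mathcal F}$. For $\mu$ supported on $X$, this at most doubles the error. The first assertion follows. For the second, Jensen's inequality gives $\E\,\mathrm{TV}(\mu_n,\mu_n')\ge\E\,\mathrm{TV}(\mu_n,\mu)$, and the supremum of the right-hand side over $\mu$ on $X$ is at least the minimax risk.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:blind}}]
Let $n=\lfloor e^{d/16}/2\rfloor\ge2$. Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $\frac12$ with probability at most $e^{-d/8}$. Hence there are $2n$ unit vectors with pairwise inner products at most $\frac12$. Let $\nu$ be uniform on them.

Apply Theorem~\ref{thm:upper} to the union over all architectures. Some realization $\mu$ of $\nu_n$ is within $C\sqrt{k/n}\log^6n\le C\sqrt k\,e^{-d/40}$ of $\nu$ in every one of the surrogate distances. Let $V$ be the set of vectors that were not sampled, so that $|V|\ge n$. The function $u(x)=\max\{\frac12,\max_{v\in V}\langle v,x\rangle\}$ belongs to $\mathcal A$, and it satisfies $\int u\,d\nu\ge\frac34$ and $\int u\,d\mu=\frac12$.
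\end{proof}

\section{Proofs of Section~\ref{sec:tree}}\label{app:tree}

Let $\avg(\cG)$ be the set of equal-weight averages of finitely many members of $\cG$, with repetitions allowed. It is closed under such averages, and $\Rad(\avg(\cG))=\Rad(\cG)$. All expectations of functions below are over finite uniform probability spaces, so they are averages of this kind.

\begin{lemma}\label{lem:max}
Let $K=2^t$ and $g_1,\dots,g_K\in\avg(\cG_{r,k})$, where $k\ge2$. Then $K^{-1/2}\max_jg_j$ belongs to $\cG_{r+1,k}$ if $K\le k$, and to $\cG_{r+t,k}$ in any case.
\end{lemma}

\begin{proof}
Suppose $K\le k$. By repeating terms, write each $g_j$ as an average of the same number $q$ of functions. List all $m=Kq$ of them, and let $w_j$ be $q^{-1/2}$ times the indicator of those belonging to $g_j$. The $j$-th piece is then $K^{-1/2}g_j$. For the second assertion, use the case $K=2$ along a binary tree of height $t$.
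\end{proof}

Fix integers $t\ge8$ and $R\ge0$. Put $K=2^t$, $M_s=8(tK/16)^s$ and $D=M_R$. The sample consists of the $n=(k-1)D^2$ points
\[
x_{\alpha,\beta}=(e_\alpha,e_\beta)/\sqrt2\in\R^{kD},\qquad\alpha\in[(k-1)D],\ \beta\in[D].
\]
Say that a class $\cG$ \emph{has property $(M,\rho)$} if there is a constant $u$ such that, for every map $H:[D]\to[M]$ and every family of sets $T_\alpha\subseteq[M]$, some $g\in\avg(\cG)$ satisfies
\[
g(x_{\alpha,\beta})=u+\rho\,\one\{H(\beta)\in T_\alpha\}\qquad\text{for all }\alpha,\beta .
\]

\begin{lemma}\label{lem:base}
The class $\cG_{1,k}$ has property $(8,1/(16\sqrt D))$.
\end{lemma}

\begin{proof}
Split the indices $\alpha$ into sets $I_1,\dots,I_{k-1}$ of size $D$. For $y\in[8]$ and $j\in[k-1]$, there is a linear function with values
\[
\frac1{2\sqrt D}\big(\one\{\alpha\in I_j,\ y\in T_\alpha\}-\one\{H(\beta)\ne y\}\big).
\]
Its weight vector has at most $2D$ non-zero entries, each of size $(2D)^{-1/2}$, so its norm is at most $1$. The maximum of $0$ and these $k-1$ functions is $(2\sqrt D)^{-1}\one\{H(\beta)=y,\ y\in T_\alpha\}$. Average over $y$.
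\end{proof}

\begin{lemma}\label{lem:step}
If $\cG_{r,k}$ has property $(M_s,\rho)$, then $\cG_{r+t,k}$ has property $(M_{s+1},\rho')$ for some $\rho'\ge\rho/(4\sqrt K)$. If $K\le k$, the same holds for $\cG_{r+1,k}$.
\end{lemma}

\begin{proof}
Write $M'=M_s$ and $M=M_{s+1}$, and fix $H:[D]\to[M]$ and sets $S_\alpha\subseteq[M]$. Add points of $[2M]\setminus[M]$ to each $S_\alpha$ to obtain a set $\tilde S_\alpha$ of size exactly $M$.

\emph{Sparse sets from averages.} Let $P$ be a partition of $[2M]$ into $2M/t=M'K/8$ blocks of size $t$. Call a block \emph{$\alpha$-full} if it is contained in $\tilde S_\alpha$, and let $Z_\alpha$ be the number of such blocks. Let $G$ be a uniformly random map from the blocks to $[M']$.

If $Z_\alpha\le M'/2$, let $T_\alpha$ consist of the $G$-images of the $\alpha$-full blocks, completed to size $M'/2$ with the smallest other elements of $[M']$. Otherwise let $T_\alpha=[M'/2]$. Apply property $(M',\rho)$ to these sets and to the map that sends $\beta$ to the $G$-image of the block of $H(\beta)$.

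Let $E_P(\alpha,y)$ be the statement that the block of $y$ is $\alpha$-full and $Z_\alpha\le M'/2$. If it holds, the image of that block always lies in $T_\alpha$. If it fails, the image is uniform and independent of $T_\alpha$, so it lies in $T_\alpha$ with probability exactly $\frac12$. Averaging over $G$ gives $g_P\in\avg(\cG_{r,k})$ with
\[
g_P(x_{\alpha,\beta})=u+\frac\rho2+\frac\rho2\,\one\{E_P(\alpha,H(\beta))\}.
\]

\emph{Dense sets from maxima.} Now let $P$ be uniformly random, and let $y\in[M]$. If $y\notin S_\alpha$, then $E_P(\alpha,y)$ never holds. If $y\in S_\alpha$, it holds with a probability $q$ that depends only on $M$ and $t$, by symmetry. Since $M\ge tK/2\ge2t^2$, the block of such a $y$ is $\alpha$-full with probability
\[
\prod_{i=1}^{t-1}\frac{M-i}{2M-i}\ge2^{1-t}\Big(1-\frac{t^2}{2M}\Big)\ge\frac3{2K}.
\]
Conditionally on this, each other block is $\alpha$-full with probability at most $2^{-t}$. The conditional mean of $Z_\alpha$ is therefore at most $1+M'/8\le M'/4$. Markov's inequality gives $q\ge3/(4K)$.

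Take independent partitions $P_1,\dots,P_K$, and put $\theta=1-(1-q)^K\ge1-e^{-3/4}>\frac12$. Then
\[
\E\Big[K^{-1/2}\max_jg_{P_j}(x_{\alpha,\beta})\Big]=\frac{u+\rho/2}{\sqrt K}+\frac{\theta\rho}{2\sqrt K}\,\one\{H(\beta)\in S_\alpha\}.
\]
Neither coefficient depends on $H$ or on the sets $S_\alpha$. Lemma~\ref{lem:max} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tree}}]
Start from Lemma~\ref{lem:base} and apply Lemma~\ref{lem:step} $R$ times. The class $\cG_{1+tR,k}$ has property $(D,\rho)$ with $\rho^2\ge(256D)^{-1}(16K)^{-R}$, and so does $\cG_{1+R,k}$ if $K\le k$. Taking $H$ to be the identity, averages of the class realize every vector in $\{u,u+\rho\}^n$. Its Rademacher complexity is thus at least $\rho/2$. Moreover,
\[
n\rho^2\ge\frac{(k-1)D}{256\,(16K)^R}=\frac{k-1}{32}\Big(\frac t{256}\Big)^R,
\qquad\text{so}\qquad
\frac\rho2\ge\frac1{16}\Big(\frac t{256}\Big)^{R/2}\sqrt{\frac kn}.
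\]
The classes $\cG_{r,k}$ increase with $r$. For the first assertion take $t=1024$ and $R=\lfloor(r-1)/1024\rfloor$, which gives $n\le64k\,2^{2060R}\le64k\,8^r$. For the second take $t=\lfloor\log_2k\rfloor$ and $R=r-1$, which gives $n\le64k\cdot k^{4(r-1)}\le k^{4r}$.
\end{proof}

\end{document}
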